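# Depth and the Emergence of Mirror Invariance in the Neural Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouvrie, Poggio, Rosasco, Smale, and Wibisono proved that a hierarchy with exhaustive templates cannot learn reversal invariance: a symmetric initial kernel that is not invariant never becomes so. We ask how much non-invariance remains when it is measured against the dynamic range of the derived kernel. First, we show that this relative defect is essentially squared at each layer. For images of dimension $d$ it equals $\exp(-\gamma2^n+O(n^d))$ at depth $n$, for a constant $\gamma\ge0$, with or without stretching. Second, we prove that $\gamma>0$ for the Hamming kernel over every sufficiently large alphabet, in every dimension and for all symmetries of the cube. The invariance appears before range compression begins, and it also appears with random templates that contain no mirror pair. Finally, for strings over any alphabet, we prove that $\gamma>0$ for every symmetric, fully discriminative initial kernel once the first pooling window is wide enough. In these cases the hierarchy learns the supposedly unlearnable invariance up to a doubly exponentially small error.

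## 1 Introduction

A hierarchical architecture is normally invariant to a transformation because its designer has made it so. In this paper we study whether depth alone can produce invariance to reflections and quarter turns, when the templates are raw data and the pooling runs only over translations.

### 1.1 Background and Motivation

The neural response and derived kernel were introduced by Smale et al. [13], and their group invariance was studied in [6]. Bouvrie et al. [5] obtained reversal invariance from an invariant initial kernel, from pooling over reversals, and from templates that are individually symmetric. They also showed that a template set that is merely closed under reversal does not suffice. In particular, with exhaustive templates and the Hamming kernel on patches of length at least two, no layer is reversal invariant [5, Theorem 5.11 and Corollary 5.12].

A separate part of [5] establishes *range compression*: all values of the derived kernel approach 1. The remedy proposed there is to stretch the kernel back to a fixed range. Range compression makes every transformation an approximate invariance for a trivial reason, so the two results together suggest a sharper question. *After the range has been restored, can a deep derived kernel still tell an input from its mirror image?*

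Later work obtains invariance by pooling over the group or over stored orbits of templates [2, 3]. Leibo et al. [11] derive mirror-symmetric tuning from even and odd principal components followed by an even nonlinearity, and Farzmahdi et al. [9] observe such tuning in trained convolutional networks. Perin and Deny [12] find that conventional networks in the kernel limit have no general mechanism for learning a symmetry absent from the architecture. We know of no earlier proof that depth creates the invariance in the architecture of [5].

The underlying effect is that squaring a matrix suppresses its smaller eigenvalues. This is familiar from the power method and from iterated correlation matrices [7], and doubly exponential collapse of a whole representation is known for attention networks [8]. Our task is to compare two doubly exponential rates, that of the defect and that of the range, through arbitrarily many layers of max pooling.

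### 1.2 Contributions and Organization of this Paper

Each of the next three sections has an appendix containing its proofs.

**Section 2 – The invariance exponent.** We determine the relative defect at all depths in terms of one exponent $\gamma$, and give a criterion for $\gamma>0$ that can be verified at a single layer.

**Section 3 – Large alphabets.** We prove our main result, that $\gamma>0$ for the Hamming kernel, and give a fixed-depth version for random templates.

**Section 4 – Arbitrary alphabets.** We prove that $\gamma>0$ after a wide first pooling step, and also in the smallest architecture covered by the impossibility result of [5].

## 2 The Invariance Exponent

### 2.1 Setting and Preliminaries

**Architecture.** Let $S$ be an alphabet of size $q\ge2$. The patches are cubes $v_m=\{1,\dots,k_m\}^d$ with $p_m=k_m^d$ pixels. We write $k=k_1$ and assume that the *jumps* $\ell_m=k_{m+1}-k_m$ are positive and bounded. The space $\mathrm{Im}(v_m)$ consists of all $T_m=q^{p_m}$ functions $v_m\to S$, called images, or strings when $d=1$. The set $H_m$ consists of all translations $v_m\to v_{m+1}$, identified with the vectors in $\{0,\dots,\ell_m\}^d$.

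The initial kernel $K_1(f,g)=\langle\widehat N_1(f),\widehat N_1(g)\rangle$ has unit diagonal and values in $[0,1]$. The *Hamming kernel* is the fraction of pixels at which $f$ and $g$ agree. Every image $t\in\mathrm{Im}(v_m)$ serves once as a template, and

$$N_{m+1}(f)(t)=\max_{h\in H_m}\sigma_m\big(K_m(f\circ h,t)\big),\qquad K_{m+1}(f,g)=\big\langle\widehat N_{m+1}(f),\widehat N_{m+1}(g)\big\rangle .$$

Here $\widehat N=N/\|N\|$ and $\langle u,u'\rangle=\mathbb E_t\,u(t)u'(t)$ for a uniformly random template $t$. Averaging instead of summing does not change the kernel. The dynamic range is $\delta(K_m)=\min K_m$.

**Stretching.** The maps $\sigma_m\colon[\delta(K_m),1]\to[0,1]$ satisfy $\sigma_m(1)=1$ and

$$\lambda_m(y-x)\le\sigma_m(y)-\sigma_m(x)\le B\lambda_m(y-x)\qquad(x\le y),$$

where the gains $\lambda_m>0$ are arbitrary and $B$ is fixed. This covers the unstretched architecture $\sigma_m(x)=x$ and both methods of [5, Section 3.4]. *Linear stretching* is the increasing affine map onto $[0,1]$, with $B=1$. *Gaussian stretching* onto $[\beta,1]$, for a fixed $0<\beta<1$, is $\sigma_m(x)=\beta^{(1-x)/(1-\delta(K_m))}$, with $B=1/\beta$.

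**Symmetry.** Let $G$ be a group of symmetries of the cube, acting on every patch. For strings it is generated by reversal. We always assume that $K_1$ is *symmetric*, meaning that $K_1(f\circ r,g\circ r)=K_1(f,g)$ for $r\in G$. The patches of $f\circ r$ are the images $f\circ h\circ r$ with $h\in H_m$. By induction, as in [5, Section 5.4], every $K_m$ is symmetric and

$$N_{m+1}(f\circ r)(t\circ r)=N_{m+1}(f)(t).\tag{1}$$

**Definition 2.1 (Relative defect).** *At layer $m$, let*

$$\eta_m=\max_{f,\ r\in G}\big(1-K_m(f,f\circ r)\big),\qquad\Delta_m=1-\delta(K_m),\qquad\varepsilon_m=\eta_m/\Delta_m .$$

*The kernel $K_m$ is invariant if $\eta_m=0$. We call $\varepsilon_m\in[0,1]$ its relative defect.*

Thus $\varepsilon_m$ is the defect that remains when $K_m$ is stretched linearly onto $[0,1]$.

### 2.2 The Squaring Law

**Theorem 2.2.** *Suppose that $K_1$ is not invariant. Then $\varepsilon_n>0$ for all $n$, and there is a constant $\gamma\in[0,\infty)$ such that*

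$$\big|\log(1/\varepsilon_n)-\gamma2^n\big|\le E_n:=\sum_{j\ge0}2^{-j-1}\log\big(B^2T_{n+j}^{11}\big)=O(n^d)\qquad\text{for all }n .$$

*In particular, $\gamma>0$ if and only if $\varepsilon_n<e^{-E_n}$ at some layer.*

We call $\gamma$ the *invariance exponent*. Its finiteness is a quantitative form of the symmetric case of [5, Theorem 5.11], extended to images. The last assertion says that approximate invariance corrects itself once it passes a threshold, whatever the gains $\lambda_m$ are.

### 2.3 Discussion

Since $\lambda_n\Delta_n\le1$, the stretched kernel satisfies $1-\sigma_n(K_n(f,f\circ r))\le B\varepsilon_n$. When $\gamma>0$, distinguishing this kernel value from 1 takes $\Omega(2^n)$ binary digits, for every $f$. In contrast, the triangle inequality gives two images that differ in one pixel and have $1-K_n\ge\Delta_n/p_n^2$. Reflecting a whole image therefore matters far less than changing a single pixel can.

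Symmetry and exhaustiveness of the templates do not by themselves force the defect to decay. Their frequencies matter.

**Proposition 2.3.** *Consider strings without stretching, and let $K_1$ be strictly positive and not invariant. One can give all templates positive multiplicities, equal for a string and its reversal, so that $\varepsilon_n\ge1/2$ for all $n\ge2$.*

## 3 Emergence of Invariance: Large Alphabets

In this section $K_1$ is the Hamming kernel and $G$ is the full symmetry group of the cube.

### 3.1 Exhaustive Templates

**Theorem 3.1.** *Given $d\ge1$, $k\ge2$, and $\ell\ge1$, there are $c>0$, $n_0$, and $q_0$ with the following property. Every unstretched architecture with initial patch side $k$, jumps at most $\ell$, and $q\ge q_0$ satisfies*

$$1-K_n(f,f\circ r)\le e^{-c2^n}\big(1-\delta(K_n)\big)\qquad\text{for all }n\ge n_0,\ f\in\mathrm{Im}(v_n),\ r\in G .$$

*Hence $\gamma\ge c$. Moreover, for each fixed $n$ we have $\delta(K_n)=O(1/q)$ as $q\to\infty$.*

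For $d=1$ this is the architecture of [5, Corollary 5.12]. The constants $c$ and $n_0$ do not depend on $q$, so invariance sets in while the kernel still uses almost all of $[0,1]$. By Theorem 2.2, the order $2^n$ in the exponent is optimal.

**Example 3.2.** Take $d=1$, $k=2$, unit jumps, and a string $f$ with distinct letters. By the recursion in Appendix B.1, the limits of $1-K_n(f,f\circ r)$ as $q\to\infty$, for $n=1,\dots,5$, are

$$1,\qquad\frac12,\qquad\frac18,\qquad\frac1{158},\qquad\frac1{63788}.$$

In the same limit, strings with no common letter remain orthogonal.

The proof follows the hierarchy through three ranges of depth. At bounded depth, the kernel is governed by a nonnegative matrix indexed by pixel positions, which becomes rank one and so forgets orientation. We then carry this gain up to depth about $2\log_2\log q$, where the limit $q\to\infty$ is no longer available. At that depth the threshold of Theorem 2.2 has been passed.

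### 3.2 Random Templates

**Theorem 3.3.** *Let $d,k,\ell,c,n_0$ be as above and fix $n\ge n_0$. At each layer, replace the exhaustive templates by $q^3$ independent uniformly random images, and use either no stretching or linear stretching. With probability tending to 1 as $q\to\infty$, all responses up to layer $n$ are nonzero, $\delta(K_n)=O(1/q)$, and $\varepsilon_n\le e^{-c2^n}$.*

For strings with $k\ge8$, a union bound shows that with probability $1-O(1/q)$ no template is a palindrome and no two templates are reversals of each other. The architecture then learns reversal invariance on all inputs without having seen one example of it.

## 4 Emergence of Invariance: Arbitrary Alphabets

We now consider strings over a fixed alphabet. Following [5], we call $K_1$ *fully discriminative* if $K_1(f,g)=1$ only when $f=g$.

**Theorem 4.1.** *Fix $q\ge2$, $k\ge2$, $\ell\ge1$, and a symmetric, fully discriminative $K_1$. Use either no stretching or Gaussian stretching with a fixed $\beta$. If $k_2$ is sufficiently large and $\ell_m\le\ell$ for $m\ge2$, then $\gamma>0$.*

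The mechanism differs from that of Section 3. A wide window responds only to the set of words of length $k$ that it contains. The words most likely to be missing are the constant ones, and these are palindromes. The main variation among the templates is therefore unaffected by reversal.

The following case shows that invariance can also emerge with neither a large alphabet nor a wide window.

**Proposition 4.2.** *For binary strings with the Hamming kernel, $k=2$, unit jumps, and no stretching, we have $\gamma>0$.*

## 5 Conclusions and Open Questions

**Conclusions.** The impossibility of learning reversal invariance from exhaustive templates is a statement about exact equality. In the architectures of Sections 3 and 4, the number of digits to which invariance holds asymptotically doubles with each layer, even after the loss of dynamic range is discounted.

**Open questions.**

- *All alphabets.* We have not estimated $q_0$, and we have not proved that $\gamma>0$ for the Hamming kernel with every alphabet and every choice of patches. We also do not know whether reversal can have $\gamma=0$ when each template is used once.
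- *Linear stretching.* Theorems 2.2 and 3.3 allow linear stretching inside the hierarchy. Do Theorems 3.1 and 4.1 allow it too?
- *Other symmetries.* The Hamming kernel is also symmetric under permutations of the alphabet. Does a deep hierarchy eventually forget the names of the letters?

## A Appendix: The Invariance Exponent

Responses take values in $[0,1]$ and equal 1 on the patches of the input. Hence $T_m^{-1}\le\|N_{m+1}(f)\|^2\le1$. By (1), the responses of $f$ and $f\circ r$ have equal norms, so

$$1-K_{m+1}(f,f\circ r)=\frac{\|N_{m+1}(f)-N_{m+1}(f\circ r)\|^2}{2\|N_{m+1}(f)\|^2}.\tag{2}$$

**Lemma A.1.** *For $f\in\mathrm{Im}(v_{m+1})$ and $r\in G$,*

$$1-K_{m+1}(f,f\circ r)\le\frac{2B^2\lambda_m^2\eta_m^2}{\|N_{m+1}(f)\|^2}\;\mathbb P_t\big(N_{m+1}(f)(t)\ne N_{m+1}(f\circ r)(t)\big).$$

*Proof.* Given $g,t\in\mathrm{Im}(v_m)$, let $y$ be the average of $\widehat N_m(t\circ r')$ over $r'\in G$. By symmetry, $y$ is orthogonal to $\widehat N_m(g\circ r)-\widehat N_m(g)$. Therefore

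$$|K_m(g\circ r,t)-K_m(g,t)|=\big|\big\langle\widehat N_m(g\circ r)-\widehat N_m(g),\,\widehat N_m(t)-y\big\rangle\big|\le2\eta_m ,$$

because both vectors have norm at most $\sqrt{2\eta_m}$. After stretching and pooling, the two responses differ by at most $2B\lambda_m\eta_m$ at each template. Now apply (2). □

**Lemma A.2.** *Let $u,u'$ take values in $[0,1]$ and be constant on each of two disjoint sets of templates, each of probability at least $\pi>0$. Suppose that $u=1$ and $u'\le1-\theta$ on the first set, where $\theta\ge0$, and that $u'=1$ on the second. Then $1-\langle\widehat u,\widehat{u'}\rangle\ge\pi\theta^2/4$.*

*Proof.* Let $y$ be the value of $u'$ on the first set and $x$ the value of $u$ on the second. For every real $z$, the Cauchy–Schwarz inequality gives

$$\|u-zu'\|^2\ge\pi\big[(1-zy)^2+(x-z)^2\big]\ge\pi\frac{(1-xy)^2}{1+y^2}\ge\frac{\pi\theta^2}2 .$$

Since $\|u\|\le1$, the squared sine of the angle between $u$ and $u'$ is at least $\pi\theta^2/2$. Finally, $1-\cos\ge\frac12\sin^2$. □

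The next lemma is a quantitative version of the tail extension used to prove [5, Theorem 5.11].

**Lemma A.3.** *There are $r\in G$, $F\in\mathrm{Im}(v_{m+1})$, and a patch $f$ of $F$ such that every patch $g$ of $F$ satisfies $1-K_m(g,f\circ r)\ge4^{-dk_m}\eta_m/16$.*

*Proof.* Choose an image $e$ and an element $r$ attaining $\eta_m$, and put $\omega(g)=\|\widehat N_m(g)-\widehat N_m(g\circ r)\|$. For $z\in\{0,\dots,k_m-1\}^d$ let $e_z(i)=e(\min(i+z,k_m))$, with minima taken coordinatewise. Choose $z$ maximizing $2^{|z|_1}\omega(e_z)$ and set $f=e_z$. Then $\omega(f)^2\ge4^{-dk_m}\cdot2\eta_m$.

Define $F(i)=f(\min(i,k_m))$. Its patches are the images $e_{z'}$ with $z'=\min(z+h,k_m-1)\ge z$. So each patch $g$ either equals $f$ or satisfies $\omega(g)\le\omega(f)/2$. In the second case, symmetry and the triangle inequality give

$$\omega(f)=\omega(f\circ r)\le\omega(g)+2\|\widehat N_m(g)-\widehat N_m(f\circ r)\| .$$

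In both cases $\|\widehat N_m(g)-\widehat N_m(f\circ r)\|\ge\omega(f)/4$, and hence $1-K_m(g,f\circ r)\ge\omega(f)^2/32$. □

*Proof of Theorem 2.2.* Non-invariance forces $k\ge2$, so $T_m\ge4$ and $dk_m\le p_m$. Assume inductively that $\eta_m>0$, and drop the subscript $m$. We claim that

$$T^{-10}\lambda^2\eta^2\le\eta_{m+1}\le2B^2T\lambda^2\eta^2,\qquad T^{-4}\lambda^2\Delta^2\le\Delta_{m+1}\le B^2T\lambda^2\Delta^2 .\tag{3}$$

The upper bound on $\eta_{m+1}$ follows from Lemma A.1. For the lower bound, take $r,F,f$ from Lemma A.3. At the template $f\circ r$, the response of $F\circ r$ is 1 and that of $F$ is at most $1-\lambda4^{-dk_m}\eta/16$. By (2),

$$\eta_{m+1}\ge\frac{\lambda^2\eta^2}{512\cdot16^{dk_m}\,T}\ge T^{-10}\lambda^2\eta^2 .$$

All responses take values in $[1-B\lambda\Delta,1]$. The inequality $1-\langle\widehat u,\widehat{u'}\rangle\le\|u-u'\|^2/(2\|u\|\|u'\|)$ then gives the upper bound on $\Delta_{m+1}$. For the lower bound, let $\bar a$ denote the constant image with letter $a$. By the triangle inequality, some $f$ has $1-K_m(\bar a,f)\ge\Delta/4$. Apply Lemma A.2 to the response of an image containing $f$ and the response of the constant image, using the templates $f$ and $\bar a$. This gives $\Delta_{m+1}\ge\lambda^2\Delta^2/(64T)$ and proves (3).

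Dividing the estimates in (3) yields $|\log\varepsilon_{m+1}-2\log\varepsilon_m|\le\log(B^2T_m^{11})$. We now telescope, as is standard for quadratic recurrences [1]. The numbers $y_m=2^{-m}\log(1/\varepsilon_m)\ge0$ satisfy

$$|y_{n'}-y_n|\le2^{-n}E_n\qquad(n'\ge n).\tag{4}$$

If the jumps are at most $\ell$, then $k_{n+j}\le(1+j\ell)k_n$, so

$$E_n\le2\log B+C(d,\ell)\,p_n\log q .\tag{5}$$

Thus $(y_n)$ converges to some $\gamma\ge0$, and (4) gives the stated inequality. The criterion follows because $E_n=o(2^n)$. □

*Proof of Proposition 2.3.* Suppose the earlier multiplicities have been chosen so that $K_m$ is positive, symmetric, and not invariant. Lemma A.3 uses only that $K_m$ is a symmetric kernel with unit diagonal. It gives $f,F$ with $N_{m+1}(F)(f)=1>N_{m+1}(F)(f\circ r)$.

Give $f$ and $f\circ r$ multiplicity $M$, and all other templates multiplicity 1. As $M\to\infty$, the kernel $K_{m+1}$ tends to the normalized inner product of the positive planar vectors $\big(N_{m+1}(g)(f),N_{m+1}(g)(f\circ r)\big)$. Reversing $g$ exchanges the two coordinates, and the vector of $F$ is off the diagonal. The two extreme directions are therefore distinct and belong to a string and its reversal. Hence $\varepsilon_{m+1}\to1$, and we choose $M$ so that $\varepsilon_{m+1}\ge1/2$. □

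## B Appendix: Large Alphabets

Constants depend only on $d,k,\ell$, and also on the layer when it is declared fixed. There are finitely many choices of jumps below a fixed layer, so all estimates are uniform in the jumps.

We call two images *disjoint* if they share no letter. A *relabeling* is a permutation of $S$. With exhaustive templates, each $K_m$ is unchanged when both arguments undergo the same relabeling. Write $\nu_m(f)=\|N_m(f)\|$, and let $\nu_m$ be its common value on injective images.

### B.1 Bounded Depth

Put $v_0=v_1$. We define nonnegative matrices $\phi_m$ on $v_m\times v_{m-1}$ and $X_m(f)$ on $S\times v_{m-1}$. For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. Start with $\phi_1=p_1^{-1/2}I$ and $X_1(f)(a,l)=p_1^{-1/2}\mathbf 1[f(l)=a]$, and set

$$\Gamma_m=\phi_m\phi_m^{\top},\qquad\Pi_m(i,j)=\max\{\Gamma_m(i-h,j):h\in H_m,\ i-h\in v_m\},\qquad\phi_{m+1}=\frac{\Pi_m}{|\Pi_m|},$$

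$$Y_{m+1}(f)(a,j)=\max_{h\in H_m}\sum_lX_m(f\circ h)(a,l)\,\phi_m(j,l),\qquad X_{m+1}(f)=\frac{Y_{m+1}(f)}{|Y_{m+1}(f)|}.$$

The following facts hold by induction.

- The matrix $\phi_m$ has no zero row or column, so the denominators are positive.
- The row $X_m(f)(a,\cdot)$ vanishes unless $a$ occurs in $f$. If $f$ is injective, then $X_m(f)(f(i),\cdot)=\phi_m(i,\cdot)$.
- For $r\in G$, we have $\phi_m(rj,rl)=\phi_m(j,l)$ and $X_m(f\circ r)(a,l)=X_m(f)(a,rl)$.
- The nonzero rows depend only on which pixels of $f$ carry equal letters, and not on $q$.

**Lemma B.1.** *Fix $m$ and let $q\to\infty$. Uniformly in $f$ and $g$, we have $K_m(f,g)=\langle X_m(f),X_m(g)\rangle+o(1)$, and $K_m(f,g)=O(1/q)$ if $f,g$ are disjoint. For $m\ge2$, also $\sqrt q\,\nu_m(f)=|Y_m(f)|+o(1)$.*

*Proof.* The case $m=1$ is exact. Assume the result at layer $m$, take $f,g\in\mathrm{Im}(v_{m+1})$, and split the templates into three classes.

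1. The template $t$ is disjoint from both $f$ and $g$. Then both responses are $O(1/q)$.
2. The template is injective, and exactly one of its pixels $j$ carries a letter $a$ occurring in $f$ or $g$. Each pair $(a,j)$ has probability $(1+o(1))/q$. The responses are $Y_{m+1}(f)(a,j)+o(1)$ and $Y_{m+1}(g)(a,j)+o(1)$.
3. The remaining templates have total probability $O(q^{-2})$.

It follows that $q\langle N_{m+1}(f),N_{m+1}(g)\rangle=\langle Y_{m+1}(f),Y_{m+1}(g)\rangle+o(1)$. If $f$ and $g$ are disjoint, then in the second class one of the two responses is $O(1/q)$, so the left side is $O(1/q)$. Normalizing completes the induction. □

For a matrix $M$ with positive entries, let

$$D(M)=\max\log\frac{M(i,j)M(i',j')}{M(i,j')M(i',j)},\qquad\kappa(M)=\tanh\frac{D(M)}4<1 .$$

Birkhoff's theorem [4] states that $\kappa(M)$ is the contraction ratio of $M$ in Hilbert's projective metric. In particular, $\kappa(MM')\le\kappa(M)\kappa(M')$.

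**Lemma B.2.** *There is $c_1>0$ such that $1-\langle X_m(f),X_m(f\circ r)\rangle\le e^{-c_12^m}$ for all sufficiently large $m$ and all $f,r$.*

*Proof.* Put $w_1=0$ and $w_{m+1}=2w_m+\ell_m$. We claim that $\Gamma_m(i,i')>0$ when $|i-i'|_\infty\le w_m$. Indeed, if $i,i'\in v_{m+1}$ are within $w_{m+1}$, we can choose $h,h'$ coordinatewise so that $i-h$ and $i'-h'$ lie in $v_m$ and are within $2w_m$. A lattice point $j\in v_m$ within $w_m$ of both then has $\Pi_m(i,j)\Pi_m(i',j)>0$.

The difference $k_m-w_m$ equals $k$ at $m=2$ and then drops by at least 1 per layer. So $\Gamma_m$ and $\phi_{m+1}$ are positive for $m\ge k+1$.

If the ratio of two columns of $\Gamma_m$ lies in an interval, then the ratio of their maxima over any set of rows lies in the same interval. Thus $D(\phi_{m+1})\le D(\Gamma_m)$, and

$$\kappa(\phi_{m+1})\le\kappa(\phi_m\phi_m^\top)\le\kappa(\phi_m)^2\qquad(m\ge k+2).$$

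Hence $D(\phi_m)=O(e^{-c'2^m})$ for some $c'>0$.

Rows $j$ and $rj$ of $\phi_m$ have equal sums, so their entrywise ratios lie between $e^{-D(\phi_m)}$ and $e^{D(\phi_m)}$. The same bounds then relate $Y_{m+1}(f)(a,rj)$ to $Y_{m+1}(f)(a,j)$. Consequently $|X_{m+1}(f\circ r)-X_{m+1}(f)|\le e^{D(\phi_m)}-1$, which proves the lemma. □

### B.2 Intermediate Depth

In this subsection the templates are exhaustive and there is no stretching. We first show that normalization treats all inputs comparably.

**Lemma B.3.** *For all large $q$, all $m\ge2$, and all $f,g$, we have $\nu_m(f)\le Cp_m^2\,\nu_m(g)$.*

*Proof.* For $m\le k$, Lemma B.1 gives $\nu_m(f)\asymp q^{-1/2}$, where $\asymp$ denotes comparison up to constant factors. For later layers we compare with constant images. Put $\psi_m^a=K_m(\bar a,\cdot)$, whose norm does not depend on $a$. We claim that there is a constant $A$ such that, for $m\ge k$, every $f\in\mathrm{Im}(v_m)$ admits a letter $b$ and a weight $w>0$ with

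$$w\,\psi_m^b\le K_m(f,\cdot)\le Aw\sum_{a\text{ in }f}\psi_m^a\qquad\text{pointwise}.\tag{6}$$

The linear map $(U_mu)(t)=\langle u,\widehat N_{m+1}(t)\rangle$ preserves pointwise order. It satisfies $K_{m+1}(f,\cdot)=U_mN_{m+1}(f)/\nu_{m+1}(f)$ and $U_m\psi_m^a=\|\psi_m^a\|\psi_{m+1}^a$. A maximum of nonnegative numbers lies between their mean and their sum, so

$$K_k(f,\cdot)\asymp q^{(k-1)/2}\,U_{k-1}\cdots U_1\sum_gK_1(g,\cdot),\tag{7}$$

where the sum runs over the $v_1$-patches of $f$, one for each position.

Each term $K_1(g,\cdot)$ is at most $\sum_{a\text{ in }f}\psi_1^a$. The side of $v_k$ is at least $2k-1$, so the pixel $(k,\dots,k)$ occupies every position of $v_1$ in one of these patches. The sum in (7) is therefore at least $\psi_1^b$, where $b$ is the letter of that pixel. Comparing with (7) for constant images proves (6) at $m=k$.

Now assume (6) at layer $m$ and let $f\in\mathrm{Im}(v_{m+1})$. Choose the patch of $f$ with the largest weight $w$, and let $b$ be its associated letter. Then

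$$w\,\psi_m^b\le N_{m+1}(f)\le Aw\sum_{a\text{ in }f}\psi_m^a .\tag{8}$$

Applying $U_m$ proves (6) at layer $m+1$ with the same $A$.

Evaluating (6) at $\bar b$ and at $f$ shows that $1/(Ap_m)\le w\le1$. By (8), the ratio $\nu_{m+1}(f)/\|\psi_m^b\|$ lies between $1/(Ap_m)$ and $Ap_{m+1}$. □

Next we isolate the part of the response that is due to shared letters. Let $L=\lceil2\log_2\log q\rceil$. For $m\le L+1$ we have $p_m=O((\log\log q)^d)$, so $q\ge2p_m$ when $q$ is large.

Define $K_m^0(f,g)=K_m(f,g')$, where $g'$ is any relabeling of $g$ that is disjoint from $f$. This value does not depend on the choice of $g'$, and it is unchanged by relabeling either argument separately. Put

$$R_m=K_m-K_m^0,\qquad N_{m+1}^0(f)(t)=\max_hK_m^0(f\circ h,t),\qquad N_{m+1}^1=N_{m+1}-N_{m+1}^0 .$$

Then $|N^1_{m+1}(f)(t)|\le\max_h|R_m(f\circ h,t)|$, which vanishes when $t$ is disjoint from $f$. For $m\ge2$ let $s_m(f)=\|N_m^1(f)\|/\nu_m(f)$, and let $s_m$ be its value on injective images.

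We have $N_m^0(g')=N_m^0(g)$. Also $\langle N_m^0(f),N_m^1(g')\rangle=\langle N_m^0(f),N_m^1(g)\rangle$, because $N_m^0(f)$ is unchanged by relabeling the template. Therefore

$$R_m(f,g)=\frac{\langle N_m^1(f),\,N_m^1(g)-N_m^1(g')\rangle}{\nu_m(f)\nu_m(g)},\qquad|R_m(f,g)|\le2s_m(f)s_m(g).\tag{9}$$

**Lemma B.4.** *For all large $q$ and $2\le m\le L$,*

$$\Delta_m\ge\frac{s_m^2}{2p_m}>0,\qquad s_{m+1}^2\ge\frac{s_m^4}{8p_m^2\,q\,\nu_{m+1}^2}.$$

*Proof.* Let $\alpha_m(j)=R_m(f,g)$ for injective $f,g$ whose only common letter is $f(j)=g(j)$. This is a difference of two kernel values, so $\alpha_m(j)\le\Delta_m$. Put $\rho_m=\max_fs_m(f)/s_m$. We prove by induction that

$$\max_j\alpha_m(j)\ge\frac{s_m^2}{2p_m}>0,\qquad\rho_m\le\prod_{j=3}^mC'p_j^4 .\tag{10}$$

The product is $e^{O(m^2)}$, which is $q^{o(1)}$ uniformly for $m\le L$.

Since $K_1^0=0$, we have $s_2(f)=1$ for all $f$. By Lemma B.1, $\sum_j\alpha_2(j)\to\operatorname{tr}\Gamma_2=1$. This proves (10) for $m=2$.

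Assume (10) at layer $m$. Write $p=p_{m+1}$ and $N^1=N^1_{m+1}$. By (9), all values of $N^1$ are bounded in absolute value by $M=2\rho_m^2s_m^2$. Let $\Phi(i,l)=N^1(f)(t)$ for injective $f,t$ whose only common letter is $f(i)=t(l)$. For such images the numbers $K_m^0(f\circ h,t)$ are all equal, so $\Phi(i,l)=\max_hR_m(f\circ h,t)$. Taking $h=0$ gives $\Phi(l,l)\ge\alpha_m(l)$, and hence

$$|\Phi|\ge s_m^2/(2p_m).\tag{11}$$

Use the three classes of templates from Lemma B.1. On the first, $N^1$ vanishes. In the second, each pair $(a,j)$ has probability $(1-O(p^2/q))/q$. The third has probability $O(p^4/q^2)$. These implied constants are absolute. The definition of $s_{m+1}$ and the identity in (9) now give

$$q\nu_{m+1}^2s_{m+1}^2=|\Phi|^2+O\!\left(\frac{p^4M^2}q\right),\qquad q\nu_{m+1}^2\alpha_{m+1}(i)=\sum_l\Phi(i,l)^2+O\!\left(\frac{p^4M^2}q\right).$$

For the second formula, note that a template of the second class meets both images only if it contains their common letter. The term involving $g'$ comes entirely from the third class.

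By (11), the errors are $O(p^7\rho_m^4/q)\,|\Phi|^2=q^{-1+o(1)}|\Phi|^2$, even after summing over $i$. So, for $q$ large independently of $m$, we have $\sum_i\alpha_{m+1}(i)\ge s_{m+1}^2/2$ and $q\nu_{m+1}^2s_{m+1}^2\ge|\Phi|^2/2$. These give the first part of (10) at layer $m+1$ and the stated bound on $s_{m+1}$.

Finally, let $f$ be arbitrary. For injective $t$, (9) gives $|N^1(f)(t)|\le2\rho_ms_m^2$. A template shares a letter with $f$ with probability at most $p^2/q$. It does so and is also non-injective with probability $O(p^4/q^2)$. Thus

$$q\|N^1(f)\|^2\le4p^2\rho_m^2s_m^4+O(p^4\rho_m^4s_m^4/q)\le9p^2\rho_m^2s_m^4 .$$

Together with the bound on $s_{m+1}$ and Lemma B.3, this gives $\rho_{m+1}\le9Cp^4\rho_m$. The induction closes with $C'=9C$. □

### B.3 Proofs of the Theorems

*Proof of Theorem 3.1.* The assertion about $\delta(K_n)$ is part of Lemma B.1.

Suppose that a template $t$ is injective and disjoint from $f$. Then $t\circ r^{-1}$ is obtained from $t$ by a relabeling that fixes $f$, so (1) gives $N_{m+1}(f\circ r)(t)=N_{m+1}(f)(t)$. The other templates have probability at most $2p_{m+1}^2/q$. Lemmas A.1 and B.3 therefore yield

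$$\eta_{m+1}\le\frac{Cp_{m+1}^6\,\eta_m^2}{q\,\nu_{m+1}^2}.$$

The factor $q\nu_{m+1}^2$ is the same as in Lemma B.4, and it cancels in the ratio $e_m=\eta_m/s_m^2$. With a new constant $C$, independent of $q$,

$$e_{m+1}\le Cp_{m+1}^8e_m^2,\qquad\varepsilon_m\le2p_me_m\qquad(2\le m\le L).\tag{12}$$

For fixed $m\ge2$, Lemma B.1 gives $N_m^0=O(1/q)$ and $\nu_m\asymp q^{-1/2}$, so $s_m\to1$ as $q\to\infty$. With Lemma B.2, it follows that $\limsup_qe_m\le e^{-c_12^m}$ for each sufficiently large fixed $m$.

Since $p_m\le(k+m\ell)^d$, we can choose $n_0$ such that this holds for all $m\ge n_0$ and

$$\sum_{m\ge n_0}2^{-m-1}\log(Cp_{m+1}^8)+\sup_{m\ge n_0}2^{-m}\log(2p_m)\le\frac{c_1}4 .$$

Take $q$ so large that $L\ge n_0$ and $2^{-n_0}\log(1/e_{n_0})\ge3c_1/4$. Telescoping (12) gives

$$2^{-n}\log(1/\varepsilon_n)\ge c_1/2\qquad(n_0\le n\le L).$$

Finally, $2^L\ge(\log q)^2$, so (5) gives $2^{-L}E_L=O(p_L/\log q)$. This is at most $c_1/4$ for large $q$. By (4), we then have $2^{-n}\log(1/\varepsilon_n)\ge c_1/4$ for all $n\ge L$. The theorem holds with $c=c_1/4$. □

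*Proof of Theorem 3.3.* The proof of Lemma B.1 uses the template distribution only through the probabilities $(1+o(1))/q$ and $O(q^{-2})$ of its second and third classes. Up to layer $n$ there are polynomially many such events in $q$, and they do not depend on the kernels. With $q^3$ samples, Chernoff's bound shows that each empirical frequency obeys the same estimate except with probability $e^{-\Omega(q)}$. A union bound makes all these estimates hold at once.

Linear stretching preserves both kernel estimates of Lemma B.1, because $\delta(K_m)=O(1/q)$. So that lemma holds with probability tending to 1. It gives nonzero responses, $\delta(K_n)=O(1/q)$, and, with Lemma B.2, $\varepsilon_n\le e^{-c_12^n}+o(1)$. Since $c<c_1$, the result follows. □

## C Appendix: Arbitrary Alphabets

### C.1 Wide Pooling

Let $W=S^k$. For $A\subseteq W$, let $P_A(n)$ be the probability that all length-$k$ substrings of a uniform string of length $n$ lie in $A$. This is submultiplicative in $n$, so

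$$\mu(A):=\lim_nP_A(n)^{1/n}=\inf_nP_A(n)^{1/n},$$

and $\mu(A)<1$ when $A\ne W$. The next lemma is a known consequence of the work of Guibas and Odlyzko [10].

**Lemma C.1.** *If $u\in W$ is not constant, then $0<\mu(W\setminus\{u\})<\mu(W\setminus\{a^k\})$ for every letter $a$.*

*Proof.* By [10], the strings avoiding a word $u\in W$ have generating function

$$\frac{c_u(z)}{z^k+(1-qz)c_u(z)},$$

where $c_u(z)$ is the sum of $z^j$ over the periods $0\le j<k$ of $u$, including $j=0$. Such strings exist in every length, so the radius of convergence $z_u=1/(q\mu(W\setminus\{u\}))$ is finite. By Pringsheim's theorem it is the least positive zero of the denominator. In particular, $1-qz_u<0$.

If $u$ is not constant, then $c_{a^k}(z_u)>c_u(z_u)$. The denominator for $a^k$ is then negative at $z_u$ and positive at 0, so $z_{a^k}<z_u$. □

*Proof of Theorem 4.1.* Among the proper subsets of $W$ that maximize $\mu$, choose $A$ minimal under inclusion, and put $\mu_1=\mu(A)$. Let $\mu_2$ be the largest value of $\mu(W\setminus\{u\})$ over non-constant $u$. By Lemma C.1, $\theta=\log(\mu_1/\mu_2)>0$. Fix $J$ with

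$$(2^{J-2}-1)\,\theta>11\log q .$$

Write $w=k_2$, let $w\to\infty$, and consider the layers $2\le m\le J$.

Call the length-$w$ substrings of $t\in\mathrm{Im}(v_m)$ its *windows*. They all contain a common central substring of length at least $w-J\ell$. Say that $t$ has *type* $A'$ if the set of length-$k$ substrings of every window is exactly $A'$. The response $N_2$ depends only on this set. By induction, strings of the same type have the same response at layer $m$.

By considering the central substring, we see that type $W$ has probability tending to 1. Type $A$ has probability at least

$$P_A(k_m)-\sum_{A'\subsetneq A}P_{A'}(w-J\ell)=\mu_1^{w+o(w)},$$

where we used the minimality of $A$.

Let $D_m$ be the value of $1-K_m$ between the types $W$ and $A$. At layer 2, the response of type $W$ is identically 1. That of type $A$ equals 1 exactly on $A$, because $K_1$ is fully discriminative. So $D_2$ is positive and independent of $w$. Lemma A.2, applied to the two types, gives

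$$D_{m+1}\ge\mu_1^{w+o(w)}\lambda_m^2D_m^2\qquad(2\le m<J).\tag{13}$$

Call $t$ *good* if each of its windows contains every non-constant word of $W$. The substring set of such a window is closed under reversal. By induction, $\widehat N_m(t\circ r)=\widehat N_m(t)$, and (1) then gives $N_{m+1}(f\circ r)(t)=N_{m+1}(f)(t)$ for every $f$. A template fails to be good with probability at most $\mu_2^{w+o(w)}$, since its central substring must then avoid some non-constant word.

The norms $\|N_{m+1}(f)\|$ are bounded below independently of $w$. With Gaussian stretching they are at least $\beta$. Without stretching, let $\zeta_m$ be the least value of $K_m$ between any string and one of type $W$. Then $\zeta_2\ge1/T_1$. At least half of the templates have type $W$, so $\zeta_{m+1}\ge\zeta_m/2$ and $\|N_{m+1}(f)\|^2\ge\zeta_m^2/2$.

Lemma A.1 now gives $\eta_{m+1}\le\mu_2^{w+o(w)}\lambda_m^2\eta_m^2$. By (13), the ratios $e_m=\eta_m/D_m\ge\varepsilon_m$ satisfy $e_2=O(1)$ and $e_{m+1}\le e^{-\theta w+o(w)}e_m^2$. Hence

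$$\log(1/\varepsilon_J)\ge(2^{J-2}-1)\theta w-o(w).$$

On the other hand, $E_J=11w\log q+O(1)$. By the choice of $J$, the criterion of Theorem 2.2 holds for large $w$. □

### C.2 The Smallest Architecture

*Proof of Proposition 4.2.* With the templates ordered as $00,01,10,11$, the second-layer responses are as follows.

| $f$ | $2N_2(f)$ |
|---|---|
| 000 | (2,1,1,0) |
| 001 | (2,2,1,1) |
| 100 | (2,1,2,1) |
| 010, 101 | (1,2,2,1) |
| 011 | (1,2,1,2) |
| 110 | (1,1,2,2) |
| 111 | (0,1,1,2) |

The table gives $\delta(K_2)=1/3$ and three further facts.

- The difference $|K_2(g,t)-K_2(g\circ r,t)|$ is at most $1/10$, and it vanishes on the four palindromes $t$.
- The sum $\sum_tK_2(g,t)^2$ equals $43/9$ for constant $g$ and exceeds 5 otherwise. So $\|N_3(f)\|$ is smallest on the constant strings.
- We have $\sum_t\big(K_2(000,t)-K_2(111,t)\big)^2=52/45$.

Let $D_m$ be the value of $1-K_m$ between the two constant strings, whose responses have equal norms. Put $u_m=T_m\eta_m/D_m\ge\varepsilon_m$. The three facts and (2) give

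$$u_3\le16\cdot\frac4{100}\cdot\frac{45}{52}=\frac{36}{65}.$$

Since $r$ is an involution,

$$|K_m(g,t)-K_m(g\circ r,t)|=\tfrac12\big|\big\langle\widehat N_m(g)-\widehat N_m(g\circ r),\,\widehat N_m(t)-\widehat N_m(t\circ r)\big\rangle\big|\le\eta_m .$$

By (2), this gives $\eta_{m+1}\le\eta_m^2/(2\delta(K_m)^2)$. The two constant templates give $D_{m+1}\ge D_m^2/T_m$. Since $T_{m+1}=2T_m$, we obtain $u_{m+1}\le u_m^2/\delta(K_m)^2$.

The range compression inequality $\delta(K_{m+1})\ge2\delta(K_m)/(1+\delta(K_m)^2)$ of [5, Theorem 3.6] gives $\delta(K_3)\ge3/5$, $\delta(K_4)\ge15/17$, and $\delta(K_m)\ge255/257$ for $m\ge5$. Thus $u_4\le(12/13)^2$, $u_5<0.94$, and $u_{m+1}\le u_m^2/0.98$ for $m\ge5$. It follows that $\varepsilon_m\le(0.94/0.98)^{2^{m-5}}$ for $m\ge5$, so $\gamma>0$. □
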